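# The Exact Minimax Rate of Projection-Free Methods for Nonsmooth Convex-Concave Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonsmooth convex-concave saddle-point problems in which the payoff is accessed through stochastic subgradients and the domains through linear minimization oracles. Giang-Tran and Shafiee showed that $T$ iterations give a saddle gap of at most $10\,\Gamma/\sqrt T$, where $\Gamma=G_{\mathrm x}R_{\mathcal X}+G_{\mathrm y}R_{\mathcal Y}$, and proved a lower bound about twenty times smaller. We determine the minimax error *exactly, for every* $T$. It equals $2\Gamma/\omega_T\sim\sqrt2\,\Gamma/\sqrt T$, where $\omega_0=0$ and $\omega_j-1/\omega_j=\omega_{j-1}$. The identity holds for the saddle gap under exact subgradients and for the weak saddle gap under stochastic ones. The strong gap pays an additional noise term. A single-loop method attains this value, and no randomized black-box method does better. We also give each oracle its own budget. With $N$ subgradients and $M$ linear minimizations, a player contributes $(1+o(1))\,GR\sqrt{1/N+1/M}$ to the gap, which is sharp among deterministic methods. In the hybrid configurations, the number of projections falls from $O(\epsilon^{-2})$ to the optimal $O(\epsilon^{-1})$.

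## 1 Introduction

The worst case of nonsmooth convex minimization with projections is known exactly. For a $G$-Lipschitz objective on a set of radius $R$, the best error achievable with $N$ subgradients is $GR/\sqrt{N+1}$ [5, 14]. When projections are too expensive, one turns to a linear minimization oracle (LMO). The order $N^{-1/2}$ survives this change [2, 3, 17], but the order alone does not say how much accuracy is lost or which method loses the least.

We answer both questions for the saddle-point problem

$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ f(x,y),\tag{1}$$

where $f$ is convex-concave and is observed through unbiased stochastic subgradients. The closest work is that of Giang-Tran and Shafiee [6]. In their algorithms, each player makes one call per iteration to an LMO or to a projection oracle (PO). Their main theorem bounds the strong saddle gap by a sum of two terms: $10\,GR/\sqrt T$ for a player with an LMO, and $5\,GR/\sqrt T$ for a player with a PO. Their lower bound is $GR/(2\sqrt{T+1})$ per player. This settles the exponent of the iteration count. It leaves open the optimal error, and the number of calls that each individual oracle must receive.

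### 1.1 Contributions

Define

$$\omega_0=0,\qquad \omega_j=\tfrac12\Big(\omega_{j-1}+\sqrt{\omega_{j-1}^2+4}\Big),\qquad\text{so that}\qquad \omega_j-\frac1{\omega_j}=\omega_{j-1}.\tag{2}$$

This sequence satisfies $2j-1-\ln j\le\omega_j^2\le 2j-1$ for $j\geq1$ (Lemma A.3).

⋄ **An exactly optimal method.** We give a single-loop method with weak saddle gap at most $2\Gamma/\omega_T$ (Theorem 1). We prove the same value as a lower bound for all randomized $T$-round methods, even with exact subgradients (Theorem 3). Replacing projections by one linear minimization per iteration therefore costs a factor that tends to $\sqrt2$. To our knowledge, this is new even for convex minimization, where the best previous constant is $2$ [2, 3].

⋄ **A better anytime bound under unchanged assumptions.** With other stepsizes, the same method has strong saddle gap below $4.47\,\Gamma/\sqrt T$ for all $T$ under the assumptions of [6].

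⋄ **A sharp tradeoff between subgradients and linear minimizations.** With budgets $N$ and $M$, a player's share of the gap is $(1+o(1))\,GR\sqrt{1/N+1/M}$ (Theorems 2 and 4). In particular, a player's LMO complexity depends only on that player's own constants.

⋄ **Quadratically fewer projections.** With $M$ projections, the share is at most $(1+o(1))\,GR\big(1/\sqrt N+1/(2M)\big)$, and neither term can be reduced (Theorems 2 and 4). Thus $O(\sqrt T)$ projections give the rate for which [6] uses $T$.

One constant remains undetermined. For the *strong* gap under *noisy* subgradients, our upper and lower bounds differ by a factor of up to $1+1/\sqrt2$.

### 1.2 Related Works

**Nonsmooth Frank-Wolfe Algorithms.** For convex minimization, Thekumparampil et al. [17] combine smoothing and sliding to use $O(\epsilon^{-2})$ subgradients together with either $O(\epsilon^{-2})$ LMO calls or $O(\epsilon^{-1})$ projections. Asgari and Neely [2, 3] couple a feasible sequence to an auxiliary sequence through a multiplier. They obtain the error $2GD/\sqrt T$, where $D$ bounds the distance from the initial point to any feasible point. Zhao [21] extends this splitting to Hölder smooth objectives. We use the same splitting and, like these works, evaluate subgradients outside the feasible set. The analysis in [2] is based on optimistic online learning and discards certain negative quadratic terms. We keep terms of this kind and use them to pay for increasing stepsizes.

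**LMO-Based Methods for Minimax Problems.** Smooth payoffs are treated in [4, 7, 8], among others. The nonsmooth stochastic case is due to [6]. We adopt its oracle configurations, its enclosing sets, and its way of converting per-player inequalities into a gap bound.

**Exact Worst-Case Rates.** Drori and Teboulle [5] and Zoll and Grimmer [22] study exactly optimal subgradient methods. Zamani and Glineur [20] find exact last-iterate rates governed by the recursion $s_{k+1}=s_k+1/s_k$, a relative of (2). Taylor et al. [16] compute worst cases of smooth Frank-Wolfe numerically. In their study of strongly convex sets, Grimmer and Liu [9] name exactly optimal LMO methods as a direction for future work.

**Lower Bound Complexities.** The classical bounds treat subgradients [14] and linear minimizations [11] separately. The sharp constant requires an instance that is hard for both oracles at once. We combine such an instance with resisting oracles [14] and with the random-rotation technique of Woodworth and Srebro [19]. Our projection lower bound also follows the idea of their alternating chain for proximal oracles.

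The recent $\Omega(T^{3/4})$ regret bounds [1, 18] concern learners that must play feasible points, so they do not apply here. Our results are dimension-free. In fixed dimension, logarithmic oracle complexity is possible for minimization [10].

### 1.3 Notation and Outline

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $(s)_+=\max\{s,0\}$. We write $\mathrm{LMO}_{\mathcal U}(\lambda)$ for a minimizer of $\langle\lambda,\cdot\rangle$ over $\mathcal U$, and $\mathrm{PO}_{\mathcal U}$ for the projection onto $\mathcal U$. Section 2 describes the algorithms and their basic inequalities. Section 3 states the convergence guarantees, and Section 4 states the lower bounds. All proofs are in Appendix A.

## 2 Proposed Algorithms

**Assumption 1.**

1. The sets $\mathcal X\subseteq R_{\mathcal X}\mathbb B\subset\mathbb R^n$ and $\mathcal Y\subseteq R_{\mathcal Y}\mathbb B\subset\mathbb R^m$ are nonempty, compact and convex.
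2. There are closed convex enclosing sets $\overline{\mathcal X},\overline{\mathcal Y}$ and a *margin* $\delta\ge0$ with $\mathcal X+\delta R_{\mathcal X}\mathbb B\subseteq\overline{\mathcal X}$ and $\mathcal Y+\delta R_{\mathcal Y}\mathbb B\subseteq\overline{\mathcal Y}$.
3. The payoff $f$ is convex in $x$ and concave in $y$ on $\overline{\mathcal X}\times\overline{\mathcal Y}$.

**Assumption 2.** At any $(x,y)\in\overline{\mathcal X}\times\overline{\mathcal Y}$, an oracle $\mathcal O_f$ returns $(g^{\mathrm x},g^{\mathrm y})$ such that, conditionally on the past,

1. $\mathbb E[(g^{\mathrm x},g^{\mathrm y})]\in\partial_xf(x,y)\times\partial_y(-f)(x,y)$;
2. $\mathbb E\|g^{\mathrm x}\|^2\le G_{\mathrm x}^2$ and $\mathbb E\|g^{\mathrm y}\|^2\le G_{\mathrm y}^2$.

Let $\sigma_{\mathrm x}^2\le G_{\mathrm x}^2$ and $\sigma_{\mathrm y}^2\le G_{\mathrm y}^2$ bound the two conditional variances. We call the oracle *exact* if both are zero. Put

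$$\Gamma=G_{\mathrm x}R_{\mathcal X}+G_{\mathrm y}R_{\mathcal Y},\qquad \Gamma_\sigma=\sigma_{\mathrm x}R_{\mathcal X}+\sigma_{\mathrm y}R_{\mathcal Y}\le\Gamma .$$

As in [6], the enclosing sets are simple, such as balls or boxes, and projections onto them are not counted. We also allow the whole space. The assumptions of [6] imply ours with $\delta=0$ and the same constants once the origin is moved to the initial point, because the radii there bound the diameters. Our algorithms do not use $\delta$.

We measure a feasible pair by the strong and weak saddle gaps

$$\mathsf{Gap}(\bar x,\bar y)=\mathbb E\Big[\max_{y\in\mathcal Y}f(\bar x,y)-\min_{x\in\mathcal X}f(x,\bar y)\Big],\qquad 
\mathsf{gap}(\bar x,\bar y)=\max_{y\in\mathcal Y}\mathbb Ef(\bar x,y)-\min_{x\in\mathcal X}\mathbb Ef(x,\bar y).$$

We always have $\mathsf{gap}\le\mathsf{Gap}$, with equality when the pair is deterministic.

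**Normalization.** We describe the primal player in units where $R_{\mathcal X}=G_{\mathrm x}=1$. In general, this player works with $\mathcal X/R_{\mathcal X}$, $\overline{\mathcal X}/R_{\mathcal X}$ and $g_t=g^{\mathrm x}_t/G_{\mathrm x}$, and multiplies its query points and its output by $R_{\mathcal X}$. The dual player runs the same procedure on $\mathcal Y$ with $g^{\mathrm y}_t$. The two interact only through the joint calls $(g^{\mathrm x}_t,g^{\mathrm y}_t)=\mathcal O_f(w_t,u_t)$, where $w_t$ and $u_t$ are their $t$-th query points.

The state of a player consists of an estimate $v$ of the solution and an estimate $\ell$ of a subgradient at the output. Algorithm 1 applies a scaled rotation to $(v,\ell)$. It sends one component of the result to the subgradient oracle and the other to the LMO, and then corrects each component with the answer.

> **Algorithm 1** (one LMO call per iteration)
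>
> **Require:** weights $a_t>0$ and stepsizes $r_t>0$ with $\theta_t:=\dfrac{a_t/r_t}{a_{t+1}(r_{t+1}+1/r_{t+1})}\le1$ for $t<T$
>
> **Initialize:** $v_1=\ell_1=0$
>
> **For** $t=1,\dots,T$:
>
> 1. $w_t=\mathrm{PO}_{\overline{\mathcal X}}(v_t+r_t\ell_t)$ and $\lambda_t=\ell_t-r_tv_t$
> 2. receive $g_t$ at $w_t$, and compute $x_t=\mathrm{LMO}_{\mathcal X}(\lambda_t)$
> 3. if $t<T$, set $v_{t+1}=\theta_t(w_t-r_tg_t)$ and $\ell_{t+1}=\theta_t(\lambda_t+r_tx_t)$
>
> **Output:** $\bar x_T=S_T^{-1}\sum_{t\le T}a_tx_t$, where $S_T=\sum_{t\le T}a_t$

Algorithm 2 takes $N\ge1$ subgradient steps and $M\ge1$ *set steps*. The set steps are either all LMO calls or all PO calls on $\mathcal X$. Place the subgradient steps at the times $(i-\frac12)/N$ and the set steps at the times $(j-\frac12)/M$. Number all steps $k=1,\dots,K=N+M$ in order of time, breaking ties arbitrarily.

Let $b_k=1/N$ at a subgradient step and $b_k=1/M$ at a set step. Starting from $C_0=0$, let $C_k=C_{k-1}-b_k$ in the first case and $C_k=C_{k-1}+b_k$ in the second. Define

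$$Q=\begin{cases}1/N+1/M&\text{(LMO)}\\ 1/N&\text{(PO)}\end{cases},\qquad c=\frac1{2N}+\frac1{2M},\qquad U=\sqrt{Q+Q^{5/4}}+c.\tag{3}$$

Starting from $W_K=(c+Q^{5/8})^2$, compute backwards

$$\Delta_k=W_k-C_k^2,\qquad W_{k-1}=\begin{cases}W_k&\text{if $k$ is a PO step},\\ W_k(1+b_k^2/\Delta_k)&\text{otherwise.}\end{cases}\tag{4}$$

Finally, let $A_0=B_0=\sqrt{W_0}$ and $A_kB_k=W_k$, where $A_k=A_{k-1}$ at subgradient steps and $B_k=B_{k-1}$ at set steps. All these scalars depend only on $N$, $M$ and the oracle type.

> **Algorithm 2** (separate budgets)
>
> **Initialize:** $v=\ell=0$
>
> **For** $k=1,\dots,K$, replace $(v,\ell)$ by $(v^+,\ell^+)$ according to the type of step $k$:
>
> - *Subgradient step.* Let $r_k=b_kB_k/\Delta_k$ and receive $g$ at $w=\mathrm{PO}_{\overline{\mathcal X}}(v+r_k\ell)$. Set $v^+=w-r_kg$ and $\ell^+=\ell-\frac{C_k}{B_k}(v^+-v)$.
> - *LMO step.* Let $r_k=b_kA_k/\Delta_k$, $\lambda=\ell-r_kv$ and $x'=\mathrm{LMO}_{\mathcal X}(\lambda)$. Set $\ell^+=\lambda+r_kx'$ and $v^+=v-\frac{C_k}{A_k}(\ell^+-\ell)$.
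> - *PO step.* Let $r_k=\sqrt{B_k/A_k}$ and $x'=\mathrm{PO}_{\mathcal X}(v-r_k\ell)$. Set $v^+=v+\frac{b_k}{\sqrt{W_k}+C_k}(x'-v)$ and $\ell^+=\ell+\frac{v^+-v}{r_k}$.
>
> **Output:** the average $\bar x$ of the $M$ points $x'$

Both algorithms store a constant number of vectors and return feasible points. We analyze them through the residual

$$\mathrm{Res}(x)=\sum_t\pi_t\langle g_t,w_t-x\rangle+\Big\|\bar x-\sum_t\pi_tw_t\Big\|.$$

The sums run over the subgradient steps, with $\pi_t=a_t/S_T$ for Algorithm 1 and $\pi_t=1/N$ for Algorithm 2. The next two propositions are stated in normalized units and hold for arbitrary vectors $g_t$.

**Proposition 1.** *Under Assumption 1, Algorithm 1 satisfies, for every $x\in\mathcal X$,*

$$S_T\,\mathrm{Res}(x)\le\frac{a_T}{r_T}+\sum_{t=1}^Ta_tr_t\frac{1+\|g_t\|^2}2+\sum_{t=1}^T\frac{a_t}{2r_t}(r_t-\delta)_+^2 .$$

**Proposition 2.** *Under Assumption 1, Algorithm 2 is well defined. Let $\mathcal S$ be its set of subgradient steps. For every $x\in\mathcal X$,*

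$$\mathrm{Res}(x)\le U+\frac1{2N}\sum_{k\in\mathcal S}\Big(r_k(\|g_k\|^2-1)+\frac{(r_k-\delta)_+^2}{r_k}\Big).$$

*Moreover, $\frac1N\sum_{k\in\mathcal S}r_k\le U$, and $r_k\le2Q^{1/4}$ for all $k\in\mathcal S$.*

## 3 Convergence Guarantees

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that both players run Algorithm 1.*

*(i) Fix $T\ge1$. Let $r_t=1/\omega_{T-t+1}$, $a_T=1$ and $a_t=a_{t+1}r_t(r_{t+1}+1/r_{t+1})$, so that $\theta_t=1$. Then*

$$\mathsf{gap}(\bar x_T,\bar y_T)\le\Big(\frac2{\omega_T}+\varepsilon_T\Big)\Gamma,\qquad 
\mathsf{Gap}(\bar x_T,\bar y_T)\le\Big(\frac2{\omega_T}+\varepsilon_T\Big)\Gamma+\frac{\sqrt2}{\omega_T}\Gamma_\sigma .$$

*Here $\varepsilon_T=0$ if $\delta\ge1$. Otherwise $\varepsilon_T=\min\{1/\omega_T,\ 1/(\delta T)\}$, with $1/0=\infty$.*

*(ii) Let $a_t=1$ and $r_t=(3t)^{-1/2}$. Then, for every $T\ge1$,*

$$\mathsf{Gap}(\bar x_T,\bar y_T)\le\frac{2\sqrt3\,\Gamma+\Gamma_\sigma}{\sqrt T}.$$

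Theorem 3 below shows that the value $2\Gamma/\omega_T$ cannot be lowered. Part (i) attains it whenever the enclosing sets contain the balls of radii $2R_{\mathcal X}$ and $2R_{\mathcal Y}$. Any fixed positive margin gives the same value up to $O(1/T)$. The table lists the coefficients of $\Gamma/\sqrt T$ as $T\to\infty$.

| Result | Margin | Anytime | Strong gap, noisy oracle | Weak gap, or exact oracle |
|---|---|---|---|---|
| Upper bound of [6] | $\delta\ge0$ | yes | $10$ | not stated separately |
| Theorem 1(ii) | $\delta\ge0$ | yes | $2\sqrt3+1$ | $2\sqrt3$ |
| Theorem 1(i) | $\delta\ge0$ | no | $3/\sqrt2+1$ | $3/\sqrt2$ |
| Theorem 1(i) | $\delta>0$ | no | $\sqrt2+1$ | $\sqrt2$ |
| Lower bound, Theorem 3 | | | $\sqrt2$ | $\sqrt2$ |
| Lower bound of [6] | | | $1/2$ | $1/2$ |

The next theorem covers every combination of LMO and PO.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let both players run Algorithm 2 with the same $N$, each with its own oracle type and its own budget $M_{\mathrm x}$ or $M_{\mathrm y}$. For each player, define $Q$ and $U$ by (3), and let $\kappa=1$ if $\delta\ge2Q^{1/4}$ and $\kappa=3/2$ otherwise. Then*

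$$\mathsf{gap}(\bar x,\bar y)\le\kappa_{\mathrm x}U_{\mathrm x}G_{\mathrm x}R_{\mathcal X}+\kappa_{\mathrm y}U_{\mathrm y}G_{\mathrm y}R_{\mathcal Y},$$

*and $\mathsf{Gap}(\bar x,\bar y)$ is at most the same quantity plus $\Gamma_\sigma/\sqrt N$.*

For fixed $\delta>0$ and $\min\{N,M\}\to\infty$, definition (3) gives

$$\kappa U=(1+o(1))\sqrt{\frac1N+\frac1M}\quad\text{(LMO)},\qquad \kappa U=(1+o(1))\Big(\frac1{\sqrt N}+\frac1{2M}\Big)\quad\text{(PO)}.$$

We now compare oracle counts under the assumptions of [6], that is, with $\delta=0$. To guarantee a strong gap of $\epsilon\le\Gamma$, the algorithms of [6] call every oracle $\Theta(\Gamma^2/\epsilon^2)$ times. Theorem 2 uses the same order of subgradients, but it accesses $\mathcal X$ through only

$$O\big(1+G_{\mathrm x}^2R_{\mathcal X}^2/\epsilon^2\big)\ \text{LMO calls}\qquad\text{or}\qquad O\big(1+G_{\mathrm x}R_{\mathcal X}/\epsilon\big)\ \text{projections},$$

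and likewise for $\mathcal Y$.

The saving in projections does not require a known horizon. Run Algorithm 2 for $N=1,2,4,\dots$, with $M=N$ for an LMO player and $M=\lceil\sqrt N\rceil$ for a PO player, and report the last completed run. After $T\geq2$ subgradient calls, that run has $N\ge T/4$. The strong gap is then $O(\Gamma/\sqrt T)$, and only $O(\sqrt T)$ projections have been made.

## 4 Lower Bounds

Fix $G_{\mathrm x},G_{\mathrm y},R_{\mathcal X},R_{\mathcal Y}>0$. An *instance* consists of sets, a payoff and oracles that satisfy Assumptions 1 and 2 in some dimensions $n,m$, with $\overline{\mathcal X}=\mathbb R^n$ and $\overline{\mathcal Y}=\mathbb R^m$. Smaller enclosing sets that contain $R_{\mathcal X}\mathbb B$ and $R_{\mathcal Y}\mathbb B$ only restrict the queries, so the bounds below apply to them too.

A *method* knows the four constants and the dimensions. It learns everything else from the oracles, and $\mathcal O_f$ may also report function values. Its output must be feasible almost surely on every instance. We impose no condition on how its queries or its output are formed. This differs from the generic LMO scheme of [6], which prescribes the form of the output but does not limit access to $f$.

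A *$T$-round method* chooses in each round one query for each of $\mathcal O_f$, $\mathrm{LMO}_{\mathcal X}$ and $\mathrm{LMO}_{\mathcal Y}$. These queries are measurable functions of a random seed and of the answers from earlier rounds. Algorithm 1 is such a method. So is the LMO-LMO algorithm of [6], when its initial feasible points are obtained in the first round.

**Theorem 3.** *For every $T\ge1$, every randomized $T$-round method and every $\nu>0$, there is an instance with an exact oracle on which $\mathsf{gap}(\bar x,\bar y)\ge2\Gamma/\omega_T-\nu$. Together with Theorem 1(i), this gives*

$$\inf_{T\text{-round methods}}\ \sup_{\text{instances}}\ \mathsf{gap}\;=\;\inf_{T\text{-round methods}}\ \sup_{\text{exact instances}}\ \mathsf{Gap}\;=\;\frac{2\,(G_{\mathrm x}R_{\mathcal X}+G_{\mathrm y}R_{\mathcal Y})}{\omega_T}.$$

The next result allows unequal budgets and any order of calls.

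**Theorem 4.** *Consider a deterministic method that makes, in an adaptively chosen order, at most $N$ calls to $\mathcal O_f$, at most $M_{\mathrm x}\geq1$ calls to an oracle for $\mathcal X$, and at most $M_{\mathrm y}\geq1$ calls to an oracle for $\mathcal Y$. Each of the two set oracles is an LMO or a PO. Then there is an instance with an exact oracle on which*

$$\mathsf{gap}(\bar x,\bar y)\ge L_{\mathrm x}G_{\mathrm x}R_{\mathcal X}+L_{\mathrm y}G_{\mathrm y}R_{\mathcal Y},$$

*where, for a player with budget $M$,*

$$L=\sqrt{\frac1{N+1}+\frac1M}\quad\text{(LMO)},\qquad L=\max\Big\{\frac1{\sqrt{N+1}},\frac1{2M}\Big\}\quad\text{(PO)}.$$

For fixed $\delta>0$ and $\min\{N,M\}\to\infty$, the ratio $\kappa U/L$ therefore tends to one for an LMO player, whatever the ratio $M/N$. For a PO player, it tends to one when $M/\sqrt N$ tends to zero or to infinity, and it is at most $2+o(1)$ in between.

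## A Proofs

### A.1 Proof of Proposition 1

We work in normalized units, so $\mathcal X\subseteq\mathbb B$ and $\mathcal X+\delta\mathbb B\subseteq\overline{\mathcal X}$. The following lemma gives one inequality for each oracle. Part (iii) is the reflection inequality that underlies Douglas-Rachford splitting [12].

**Lemma A.1.** *Let $x\in\mathcal X$, $h\in\mathbb B$ and $r>0$, and let $p,g,\lambda$ be arbitrary vectors.*

*(i) If $w=\mathrm{PO}_{\overline{\mathcal X}}(p)$, then*

$$\|w-rg-x\|^2\le\|p-(x+rh)\|^2-2r\langle g-h,w-x\rangle+r^2(\|g\|^2-\|h\|^2)+(r-\delta)_+^2 .$$

*(ii) If $x'=\mathrm{LMO}_{\mathcal X}(\lambda)$, then*

$$\|\lambda+rx'-h\|^2\le\|\lambda-(h-rx)\|^2-2r\langle h,x'-x\rangle+r^2(1-\|x\|^2).$$

*(iii) If $x'=\mathrm{PO}_{\mathcal X}(p)$, then*

$$\|2x'-p-(x+rh)\|^2\le\|p-(x-rh)\|^2-4r\langle h,x'-x\rangle .$$

*Proof.* (i) Let $q=x+rh$ and $\hat q=x+\min\{r,\delta\}h$. Then $\hat q\in\overline{\mathcal X}$ and $\|q-\hat q\|\le(r-\delta)_+$. The projection satisfies $\langle p-w,w-\hat q\rangle\ge0$, so

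$$\|p-q\|^2-\|w-q\|^2=\|p-w\|^2+2\langle p-w,w-q\rangle\ge\|p-w\|^2+2\langle p-w,\hat q-q\rangle\ge-(r-\delta)_+^2 .$$

The claim follows from this and the identity

$$\|w-rg-x\|^2-\|w-q\|^2=-2r\langle g-h,w-x\rangle+r^2(\|g\|^2-\|h\|^2).$$

(ii) The two squared distances differ by $2r\langle\lambda-h,x'-x\rangle+r^2(\|x'\|^2-\|x\|^2)$. Now use $\langle\lambda,x'-x\rangle\le0$ and $\|x'\|\le1$.

(iii) The two vectors inside the norms are $(x'-x)\pm(x'-p-rh)$. Their squared norms differ by $4\langle x'-x,x'-p-rh\rangle$, and $\langle x'-x,x'-p\rangle\le0$. ∎

*Proof of Proposition 1.* Fix $x\in\mathcal X$ and $h\in\mathbb B$, and define

$$E(v,\ell)=\|v-x\|^2+\|\ell-h\|^2+(1-\|x\|^2)+(1-\|h\|^2).$$

This function is convex and nonnegative, and $E(0,0)=2$. Write

$$E_t=E(v_t,\ell_t),\qquad\widetilde E_t=E(w_t-r_tg_t,\ \lambda_t+r_tx_t),\qquad D_t=\langle g_t,w_t-x\rangle+\langle h,x_t-w_t\rangle .$$

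Since the cross terms cancel,

$$\|(v_t-x)+r_t(\ell_t-h)\|^2+\|(\ell_t-h)-r_t(v_t-x)\|^2=(1+r_t^2)\big(\|v_t-x\|^2+\|\ell_t-h\|^2\big).$$

Apply Lemma A.1(i) with $p=v_t+r_t\ell_t$ and Lemma A.1(ii) with $\lambda=\lambda_t$. Adding the two inequalities gives

$$\widetilde E_t\le(1+r_t^2)E_t-2r_tD_t+r_t^2(\|g_t\|^2-1)+(r_t-\delta)_+^2.\tag{A.1}$$

Let $\Phi_t=(a_t/r_t)(\widetilde E_t-2)$ and $\Phi_0=0$. The factor $\theta_t$ shrinks the state toward the origin, as the growing regularizer does in dual averaging [15]. By convexity, $E_t-2\le\theta_{t-1}(\widetilde E_{t-1}-2)$ for $t\ge2$. By the definition of $\theta_{t-1}$, this means

$$\frac{a_t}{r_t}(1+r_t^2)(E_t-2)\le\Phi_{t-1}.$$

The same inequality holds for $t=1$ because $E_1=2$. Multiplying (A.1) by $a_t/r_t$ therefore yields

$$\Phi_t\le\Phi_{t-1}-2a_tD_t+a_tr_t(1+\|g_t\|^2)+\frac{a_t}{r_t}(r_t-\delta)_+^2 .$$

Sum over $t$ and use $\Phi_T\ge-2a_T/r_T$. This bounds $\sum_ta_tD_t$ by the right-hand side of the proposition. The maximum of $\sum_ta_tD_t$ over $h\in\mathbb B$ is $S_T\mathrm{Res}(x)$. ∎

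### A.2 Proof of Proposition 2

**The scalar sequences.** At a step with time $s$, the completed fraction of the subgradient steps is within $1/(2N)$ of $s$. The completed fraction of the set steps is within $1/(2M)$ of $s$. Hence $|C_k|\le c$.

Let $d=Q^{5/8}$ and $d_k=\sqrt{W_k}-c$. Backward induction in (4) gives $d_k\ge d$ and

$$\Delta_k\ge d_k^2+2cd_k>0.$$

The algorithm is therefore well defined.

Consider a step $k$ that is not a PO step. Since $b_k\le Q\le2$, we have $b_k^2\le8d^2$, and thus $\sqrt{d_k^2+b_k^2}+d_k\le4d_k$. It follows that

$$W_{k-1}=W_k+b_k^2+\frac{b_k^2C_k^2}{\Delta_k}\le W_k+b_k^2+\frac{cb_k^2}{2d_k}\le W_k+b_k^2+\frac{2cb_k^2}{\sqrt{d_k^2+b_k^2}+d_k}=\Big(c+\sqrt{d_k^2+b_k^2}\Big)^2 .$$

So $d_{k-1}^2\le d_k^2+b_k^2$. The numbers $b_k^2$ at these steps sum to $Q$. With $\bar d=\sqrt{Q+d^2}$, we obtain $\sqrt{W_0}\le c+\bar d=U$.

The definitions of $A_k$, $B_k$ and $r_k$ give

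$$B_{k-1}=B_k+b_kr_k\quad\text{(subgradient step)},\qquad A_{k-1}=A_k+b_kr_k\quad\text{(LMO step)}.\tag{A.2}$$

In all other cases $A_k$ and $B_k$ are unchanged. Hence $\frac1N\sum_{k\in\mathcal S}r_k\le B_0\le U$. Since $\bar d\ge d$, we also have, for $k\in\mathcal S$,

$$r_k\le\frac{Q(c+\bar d)}{d(d+2c)}\le\frac{Q\bar d}{d^2}=Q^{1/4}\sqrt{1+Q^{1/4}}\le2Q^{1/4}.$$

**The potential.** The form $H_k(v,\ell)=A_k\|v\|^2+2C_k\langle v,\ell\rangle+B_k\|\ell\|^2$ is nonnegative because $A_kB_k>C_k^2$. Fix $x\in\mathcal X$ and $h\in\mathbb B$. With $(v,\ell)$ the state after step $k$, let

$$E_k=H_k(v-x,\ell-h)+A_k(1-\|x\|^2)+B_k(1-\|h\|^2).$$

Then $E_0=A_0+B_0\le2U$ and $E_K\ge0$. We bound the change at each type of step, writing $b=b_k$ and $r=r_k$.

*Subgradient step.* Let $\mu=C_k/B_k$. We have $A_k-C_k^2/B_k=b/r$ and $C_{k-1}=C_k+b$. Together with (A.2), these give the identities

$$H_k(v,\ell)=\tfrac br\|v\|^2+B_k\|\ell+\mu v\|^2,\qquad H_{k-1}(v,\ell)=\tfrac br\|v+r\ell\|^2+B_k\|\ell+\mu v\|^2 .$$

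The update preserves $\ell+\mu v$. Lemma A.1(i) and (A.2) therefore yield

$$E_k\le E_{k-1}-2b\langle g-h,w-x\rangle+br(\|g\|^2-1)+\tfrac br(r-\delta)_+^2.\tag{A.3}$$

*LMO step.* Let $\mu=C_k/A_k$. Now $B_k-C_k^2/A_k=b/r$ and $C_{k-1}=C_k-b$, so

$$H_k(v,\ell)=\tfrac br\|\ell\|^2+A_k\|v+\mu\ell\|^2,\qquad H_{k-1}(v,\ell)=\tfrac br\|\ell-rv\|^2+A_k\|v+\mu\ell\|^2 .$$

The update preserves $v+\mu\ell$. Lemma A.1(ii) and (A.2) yield

$$E_k\le E_{k-1}-2b\langle h,x'-x\rangle.\tag{A.4}$$

*PO step.* Let $P=\sqrt{W_k}>c$. For $j\in\{k-1,k\}$,

$$H_j(v,\ell)=\frac{P+C_j}{2r}\|v+r\ell\|^2+\frac{P-C_j}{2r}\|v-r\ell\|^2 .$$

The update preserves $p=v-r\ell$. It replaces $q=v+r\ell$ by the convex combination

$$q^+=\frac{(P+C_{k-1})\,q+b\,(2x'-p)}{P+C_k}.$$

Convexity of the squared norm gives

$$E_k-E_{k-1}\le\frac b{2r}\Big(\|2x'-p-(x+rh)\|^2-\|p-(x-rh)\|^2\Big).$$

By Lemma A.1(iii), inequality (A.4) holds in this case too.

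**Summation.** Let $\bar w$ be the average of the query points. The weighted inner products in (A.3) and (A.4) add up to

$$\frac1N\sum_{k\in\mathcal S}\langle g_k-h,w_k-x\rangle+\langle h,\bar x-x\rangle=\frac1N\sum_{k\in\mathcal S}\langle g_k,w_k-x\rangle+\langle h,\bar x-\bar w\rangle .$$

Sum (A.3) and (A.4) over all steps, use $E_0-E_K\le2U$, and maximize over $h\in\mathbb B$. ∎

### A.3 Proofs of Theorems 1 and 2

The first lemma converts residuals into gaps. Its argument follows [6, 13].

**Lemma A.2.** *Suppose that the two players use the same deterministic weights $\pi_t$. Suppose also that their normalized residuals are bounded, uniformly over their feasible sets, by integrable random variables $Z_{\mathrm x}$ and $Z_{\mathrm y}$. Let $Z=G_{\mathrm x}R_{\mathcal X}Z_{\mathrm x}+G_{\mathrm y}R_{\mathcal Y}Z_{\mathrm y}$. Then*

$$\mathsf{gap}(\bar x,\bar y)\le\mathbb EZ,\qquad\mathsf{Gap}(\bar x,\bar y)\le\mathbb EZ+\Gamma_\sigma\Big(\sum_t\pi_t^2\Big)^{1/2}.$$

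*Proof.* We return to the original units. By Assumption 2, $f(\cdot,y)$ has a subgradient of norm at most $G_{\mathrm x}$ at every point of $\overline{\mathcal X}$, so it is $G_{\mathrm x}$-Lipschitz there. Likewise, $f(x,\cdot)$ is $G_{\mathrm y}$-Lipschitz on $\overline{\mathcal Y}$.

Let $\bar w=\sum_t\pi_tw_t$ and $\bar u=\sum_t\pi_tu_t$. For $(x,y)\in\mathcal X\times\mathcal Y$, Lipschitz continuity and Jensen's inequality give

$$f(\bar x,y)-f(x,\bar y)\le\sum_t\pi_t\big(f(w_t,y)-f(x,u_t)\big)+G_{\mathrm x}\|\bar x-\bar w\|+G_{\mathrm y}\|\bar y-\bar u\| .$$

Let $\xi^{\mathrm x}_t$ be the conditional mean of $g_t^{\mathrm x}$ minus $g^{\mathrm x}_t$, and define $\xi^{\mathrm y}_t$ in the same way. The two subgradient inequalities at $(w_t,u_t)$ then give

$$f(\bar x,y)-f(x,\bar y)\le Z+\sum_t\pi_t\langle\xi^{\mathrm x}_t,w_t-x\rangle+\sum_t\pi_t\langle\xi_t^{\mathrm y},u_t-y\rangle .$$

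The query points are determined by the past. They are square integrable, because their norms grow at most linearly in the norms of earlier oracle answers. For fixed $(x,y)$, both sums therefore have mean zero. This proves the first claim.

For the second claim, maximize over $(x,y)$ before taking expectations. By orthogonality of martingale differences, the additional primal term has mean at most

$$R_{\mathcal X}\,\mathbb E\Big\|\sum_t\pi_t\xi_t^{\mathrm x}\Big\|\le\sigma_{\mathrm x}R_{\mathcal X}\Big(\sum_t\pi_t^2\Big)^{1/2}.$$

The dual term is bounded in the same way. ∎

**Lemma A.3.** *The sequence $\omega_j$ is increasing. For $j\ge1$, it satisfies $\omega_j^2\ge j$ and $2j-1-\ln j\le\omega_j^2\le2j-1$.*

*Proof.* Monotonicity and $\omega_1=1$ follow from (2). Squaring $\omega_{j-1}=\omega_j-1/\omega_j$ and summing gives $\omega_j^2=2j-\sum_{i=1}^j\omega_i^{-2}$. The sum lies between $1$ and $j$, so $j\le\omega_j^2\le2j-1$. Substituting $\omega_i^2\ge i$ then bounds the sum by $1+\ln j$. ∎

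*Proof of Theorem 1(i).* Let $V_t=a_t/r_t$ for $t\geq1$, and let $V_0=V_1(1+r_1^2)$. The choice of weights gives

$$V_{t-1}=V_t(1+r_t^2)=V_t+a_tr_t\qquad(1\le t\le T).$$

Hence $a_T/r_T+\sum_ta_tr_t=V_0$. Since $\mathbb E\|g_t\|^2\le1$, Proposition 1 bounds each player's residual by a random variable with mean at most

$$\frac{V_0}{S_T}+J,\qquad\text{where}\quad J=\frac1{2S_T}\sum_tV_t(r_t-\delta)_+^2 .$$

*The main term.* By (2), $\omega_{T-t+1}=1/r_t$ and $\omega_{T-t}=1/r_t-r_t$. Therefore

$$\omega_{T-t+1}V_{t-1}-\omega_{T-t}V_t=V_t\Big(\frac1{r_t}+r_t\Big)-V_t\Big(\frac1{r_t}-r_t\Big)=2a_t .$$

Telescoping with $\omega_0=0$ gives

$$\sum_{t>T-j}a_t=\tfrac12\,\omega_jV_{T-j}\qquad(1\le j\le T).\tag{A.5}$$

The case $j=T$ shows that $V_0/S_T=2/\omega_T$.

*The boundary term.* We show that $J\le\varepsilon_T$. The stepsizes increase to $r_T=1$. So the indices with $r_t>\delta$ are the last $j$ indices, for some $j\geq 0$. If $j=0$, which is the case when $\delta\ge1$, then $J=0$. Otherwise,

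$$J\le\frac1{2S_T}\sum_{t>T-j}a_tr_t\le\frac{V_{T-j}}{2S_T}\le\frac{V_0}{2S_T}=\frac1{\omega_T}.$$

The weights are nonincreasing. Indeed, with $i=T-t\geq1$,

$$\frac{a_t}{a_{t+1}}=\frac{\omega_i+1/\omega_i}{\omega_{i+1}}=\frac{\omega_i+1/\omega_i}{\omega_i+1/\omega_{i+1}}\ge1.$$

The last $j$ weights thus sum to at most $jS_T/T$. Using (A.5), Lemma A.3 and $1/\omega_j=r_{T-j+1}>\delta$, we also obtain

$$J\le\frac{V_{T-j}}{2S_T}\le\frac j{\omega_jT}\le\frac{\omega_j}T\le\frac1{\delta T}.$$

*The noise term.* We have

$$\sum_ta_t^2=\sum_tV_t(V_{t-1}-V_t)\le\frac12\sum_t(V_{t-1}^2-V_t^2)\le\frac{V_0^2}2.$$

So $(\sum_t\pi_t^2)^{1/2}\le\sqrt2/\omega_T$. Lemma A.2 completes the proof. ∎

*Proof of Theorem 1(ii).* The weights are constant and the stepsizes decrease, so $\theta_t\le1$. Use $(r_t-\delta)_+\le r_t$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ in Proposition 1. The resulting bound on each residual has mean at most

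$$\frac1T\Big(\frac1{r_T}+\frac32\sum_{t\le T}r_t\Big)\le\frac{2\sqrt3}{\sqrt T}.$$

Now apply Lemma A.2 with $\pi_t=1/T$. ∎

*Proof of Theorem 2.* In Proposition 2, the terms $r_k(\|g_k\|^2-1)$ have nonpositive mean. The boundary terms vanish if $\delta\ge2Q^{1/4}$. In every case they contribute at most $\frac1{2N}\sum_{k\in\mathcal S}r_k\le U/2$. The bound on each residual therefore has mean at most $\kappa U$. Apply Lemma A.2 with $\pi_t=1/N$. ∎

### A.4 Proof of Theorem 3

The instance hides two vectors: a good feasible point, and a linear piece of the objective that is large at every point the LMO returns. Subgradient calls gradually reveal the first vector, and LMO calls gradually reveal the second.

**The construction for one player.** Let

$$\alpha=\frac1{\omega_T},\qquad\rho_t=\sqrt{\alpha\,\omega_{T-t+1}}\quad(1\le t\le T+1),\qquad p_t=\frac\alpha{\rho_t}\quad(1\le t\le T).$$

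By (2), $\rho_t^2-p_t^2=\rho_{t+1}^2$. Since $\rho_1=1$ and $\rho_{T+1}=0$, it follows that $\sum_{s<t}p_s^2+\rho_t^2=1$ and $p_T=\rho_T$.

Take an orthonormal frame $e_1,\dots,e_T,e_1',\dots,e_{T-1}'$ in $\mathbb R^n$, and set $e'_T=e_T$. For $t\le T$, define the unit vectors

$$g_t=\sum_{s<t}p_se_s'+\rho_te_t,\qquad z_t=-\sum_{s<t}p_se_s+\rho_te_t',\qquad z_{T+1}=-\sum_{s\le T}p_se_s .$$

Observe that $g_T=\sum_{s\le T}p_se'_s$. Consequently,

$$\langle g_t,z_{T+1}\rangle=-\alpha\quad\text{and}\quad\langle g_T,z_t\rangle=\alpha\qquad(1\le t\le T).\tag{A.6}$$

Fix $\zeta>0$ and define

$$\varphi(x)=\max_{t\le T}\big\{\langle g_t,x\rangle+\zeta(T-t)\|x\|\big\},\qquad 
\mathcal K_j=\operatorname{conv}\bigcup_{t\le j}\big(z_t+\zeta(T+1-t)\mathbb B\big).$$

We specify the oracles as follows, with the convention $0/\|0\|=0$.

- At $w$, the subgradient oracle selects the smallest maximizing index $t$. It returns $g_t+\zeta(T-t)w/\|w\|$.
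- At $\lambda$, the LMO of $\mathcal K_j$ selects the smallest $t\le j$ that minimizes $\langle\lambda,z_t\rangle-\zeta(T+1-t)\|\lambda\|$. It returns $z_t-\zeta(T+1-t)\lambda/\|\lambda\|$.

All returned subgradients and all points of $\mathcal K_{T+1}$ have norm at most $\chi:=1+\zeta T$. By (A.6), $\varphi(z_{T+1})\le-\alpha+\zeta T$. Since $\varphi\ge\langle g_T,\cdot\rangle$, a second use of (A.6) gives

$$\varphi(x)-\varphi(z_{T+1})\ge\begin{cases}2\alpha-2\zeta T&\text{if }x\in\mathcal K_T,\\-2\zeta T&\text{if }x\in\mathcal K_{T+1}.\end{cases}\tag{A.7}$$

**One index per round.** Let $\Pi_t$ be the orthogonal projector onto $\operatorname{span}\{e_s,e_s':s\ge t\}$. Call a query $q$ *$t$-blind* if $\|\Pi_tq\|\le\zeta\|q\|/2$.

For $s>t$, the vectors $g_s-g_t$ and $z_s-z_t$ lie in the range of $\Pi_t$ and have norm at most $2$. Their inner products with a $t$-blind query $q$ are therefore at most $\zeta\|q\|$ in absolute value. The perturbation terms favor index $t$ over index $s$ by $\zeta(s-t)\|q\|$. Hence, at a $t$-blind query, both oracles select an index that is at most $t$.

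**The saddle-point instance.** Let $m=n>2T$. Draw two independent, uniformly random frames, and mark the objects built from the second with hats. Set

$$\mathcal X=\frac{R_{\mathcal X}}\chi\mathcal K_{T+1},\qquad\mathcal Y=\frac{R_{\mathcal Y}}\chi\widehat{\mathcal K}_{T+1},\qquad 
f(x,y)=\frac{G_{\mathrm x}R_{\mathcal X}}{\chi^2}\varphi\Big(\frac{\chi x}{R_{\mathcal X}}\Big)-\frac{G_{\mathrm y}R_{\mathcal Y}}{\chi^2}\widehat\varphi\Big(\frac{\chi y}{R_{\mathcal Y}}\Big).$$

This is a valid instance with an exact oracle. So is the *reduced* instance, which has the same payoff but uses $\mathcal K_T$ and $\widehat{\mathcal K}_T$.

Consider an auxiliary run of the method in which the oracles of round $t$ use only the indices up to $t$. In this run, the queries of round $t$ depend only on the seed and on the frame vectors with index below $t$. Conditionally on these, the range of $\Pi_t$ is a uniformly random subspace of dimension at most $2T$ inside a space of dimension at least $n-2T$. Thus each query $q$ of round $t$ satisfies, conditionally,

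$$\mathbb E\|\Pi_tq\|^2\le\frac{2T}{n-2T}\|q\|^2.$$

There are four query vectors per round. Let $\mathcal E$ be the event that, for every $t$, all four vectors of round $t$ are $t$-blind for their respective frames. Markov's inequality and a union bound give

$$\Pr(\mathcal E)\ge1-\frac{32T^2}{\zeta^2(n-2T)}.$$

On $\mathcal E$, induction on $t$ shows that the auxiliary run coincides with the run on the full instance and with the run on the reduced instance. The output is feasible for the reduced instance almost surely. So the first case of (A.7) applies to both players almost surely on $\mathcal E$, and the second case applies otherwise.

Let $x^\star=R_{\mathcal X}z_{T+1}/\chi$ and $y^\star=R_{\mathcal Y}\widehat z_{T+1}/\chi$. Averaging over the frames and the seed,

$$\mathbb E\big[f(\bar x,y^\star)-f(x^\star,\bar y)\big]\ge\frac\Gamma{\chi^2}\big(2\alpha\Pr(\mathcal E)-2\zeta T\big).$$

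Some fixed pair of frames attains at least this average. For that pair, $x^\star$ and $y^\star$ are deterministic feasible points, so the right-hand side is a lower bound on the weak gap. Choosing $\zeta$ small and then $n$ large makes it at least $2\Gamma/\omega_T-\nu$.

The minimax identities now follow from $\mathsf{gap}\le\mathsf{Gap}$ and from Theorem 1(i) with $\delta=1$. ∎

### A.5 Proof of Theorem 4

We use a separable payoff $f(x,y)=\varphi(x)-\widehat\varphi(y)$, for which the gap is the sum of the two optimization errors. The adversary builds the two sides independently while the method runs. It therefore suffices to describe the primal side in normalized units. By appending dummy calls, we may assume that there are exactly $N$ subgradient calls and exactly $M$ calls to the oracle for $\mathcal X$.

A *fresh* vector is a unit vector orthogonal to all queries so far, including the current one, and to all earlier fresh vectors. Dimension $n\ge3(N+M+1)$ suffices for every choice made below.

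The adversary maintains a list $\mathcal G$ of slopes and a list $\mathcal V$ of points. It answers a subgradient query $w$ with the earliest maximizer of $\langle g,w\rangle$ in $\mathcal G$, together with the maximum value. The final objective is $\varphi=\max_{g\in\mathcal G}\langle g,\cdot\rangle$.

**An LMO player.** Let $\alpha=1/((N+1)L)$ and $\beta=1/(ML)$. Then

$$\alpha+\beta=L,\qquad(N+1)\alpha^2+M\beta^2=1.$$

Start with empty lists and with $z=h=0$. At any time, let $\rho=\sqrt{1-\|z\|^2}$ and $\gamma=\sqrt{1-\|h\|^2}$. At each call, choose a fresh vector $e$ and proceed as follows.

- At a subgradient call, append $h+\gamma e$ to $\mathcal G$, answer the query, and replace $z$ by $z-(\alpha/\gamma)e$.
- At an LMO call, append $z+\rho e$ to $\mathcal V$, answer with the earliest minimizer in $\mathcal V$, and replace $h$ by $h+(\beta/\rho)e$.

The product $\rho^2\gamma^2$ decreases by $\alpha^2$ in the first case and by $\beta^2$ in the second. Whatever the order of the calls, it stays positive and ends at $\alpha^2$. The construction is therefore well defined.

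After the last call, take one more fresh vector $e$, and let $z^\star=z-\rho e$ and $h^\star=h+\gamma e$. Append $h^\star$ to $\mathcal G$, and set $\mathcal X=\operatorname{conv}(\mathcal V\cup\{z^\star\})$. All listed vectors and $z^\star$ have norm one.

We check that the answers agree with this instance. Fix a subgradient call. Any slope appended later differs from the slope appended at that call by a combination of fresh vectors orthogonal to the query. It ties with that slope, so the earliest maximizer and the maximum value are unchanged. The same argument applies to the LMO calls, with $z^\star$ listed last.

The answers also agree with the feasible set $\operatorname{conv}\mathcal V$. Feasibility on that instance forces $\bar x\in\operatorname{conv}\mathcal V$.

The vectors $z$ and $h$ are built from disjoint sets of fresh vectors. Hence $\langle h^\star,x\rangle=\beta$ for every $x\in\mathcal V$, and $\langle g,z^\star\rangle=-\alpha$ for every $g\in\mathcal G$. For $g=h^\star$, the second identity uses the final value $\rho\gamma=\alpha$. We conclude that

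$$\varphi(\bar x)-\varphi(z^\star)\ge\beta+\alpha=L.$$

**A PO player, first bound.** This is the classical construction [5, 14]. Let $\mathcal X=\mathbb B$. Append a fresh vector to $\mathcal G$ before answering each subgradient call. At the end, append one more fresh vector that is also orthogonal to $\bar x$. The answers are consistent by the argument above. We have $\varphi(\bar x)\ge0$, while $\varphi$ equals $-1/\sqrt{N+1}$ at the feasible point $-\sum_{g\in\mathcal G}g/\sqrt{N+1}$.

**A PO player, second bound.** Let $p=1/\sqrt{2M}$. Start with $z=h=0$, $\mathcal G=\{0\}$ and $\mathcal V$ empty. Answer subgradient calls from the current list $\mathcal G$. At a projection query $q$, choose two fresh vectors $e,e'$ and do the following.

1. Append $z+pe$ to $\mathcal V$, and answer with $\mathrm{PO}_{\operatorname{conv}\mathcal V}(q)$.
2. Replace $z$ by $z+p(e-e')$ and $h$ by $h+p(e+e')$.
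3. Append the new $h$ to $\mathcal G$.

Let $z^\star$ and $h^\star$ be the final values of $z$ and $h$, and set $\mathcal X=\operatorname{conv}(\mathcal V\cup\{z^\star\})$. All these vectors lie in $\mathbb B$ because $2Mp^2=1$.

At any subgradient query, every later slope ties with the current $h$, which is already listed. The subgradient answers are therefore consistent.

Next, fix a projection call with query $q$. Let $\Pi$ be the orthogonal projector that removes the components along its vector $e'$ and along all later fresh vectors. Then $\Pi$ fixes $q$ and every point listed so far. It maps $z^\star$ and every later point to the point just appended. Thus $\Pi$ maps $\mathcal X$ into the current $\operatorname{conv}\mathcal V$ without increasing distances to $q$. The answer given was therefore $\mathrm{PO}_{\mathcal X}(q)$.

The same argument applies with the final $\operatorname{conv}\mathcal V$ in place of $\mathcal X$. Feasibility on that instance forces $\bar x\in\operatorname{conv}\mathcal V$.

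Finally, $\langle g,z^\star\rangle=0$ for all $g\in\mathcal G$, and $\langle h^\star,x\rangle=p^2$ for all $x\in\mathcal V$. Hence

$$\varphi(\bar x)-\varphi(z^\star)\ge p^2=\frac1{2M}.$$

For a PO player, the adversary uses whichever of the two constructions gives the larger bound. Rescaling and adding the errors of the two players proves the theorem. ∎
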